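# A Sharp Bound on the Distance to Physical Realizability with only Direct Feedthrough Quantum Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Not every transfer function matrix can be implemented as a quantum system with only direct feedthrough quantum noise. This paper determines how large the resulting error can be. Every stable, strictly proper, square transfer function matrix of even size lies within $H^\infty$ distance $2+\varepsilon$ of a stable one that has such an implementation, whatever its gain. The constant 2 is optimal in every even size, and there is no finite constant for non-square matrices. For fixed size and fixed $\varepsilon$, a system of McMillan degree $n$ can be approximated in this way with $n(\log n)^{O(1)}$ oscillators. Examples show that, in the worst case, any fixed error bound requires a number of additional oscillators proportional to $n$.

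## I. INTRODUCTION

A linear model describes a quantum device only if it preserves the canonical commutation relations. This requirement, known as physical realizability, was characterized in [8]. Any strictly proper linear system can be made to satisfy it by adding vacuum noise inputs. One noise per output, the direct feedthrough noise, can never be removed, and it is natural to ask what can be built with no other noise.

Vuglar and Petersen [10] connected this question with a skew-symmetric Riccati equation. Thien, Vuglar and Petersen [11] recast it as a J-spectral factorization problem and obtained a frequency response obstruction. Frequency domain conditions for the complete input-output map, including the noise channels, can be found in [9]. These results concern exact realizability. They do not say how far a transfer function matrix $G$ that fails the test must be moved in order to pass it. We know of no earlier bound on this distance that is independent of the gain of $G$.

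We show that for stable, strictly proper, square systems the worst-case $H^\infty$ distance is exactly 2. At a single frequency, any perturbation size greater than 1 is enough to remove the obstruction, so the constant cannot be found by testing one frequency at a time. For a fixed number of channels, we also determine the number of additional oscillators required, up to logarithmic factors. For non-square systems the distance is unbounded.

The closest function-theoretic result we know is Laroco's theorem that scalar $H^\infty$ functions bounded away from zero on the boundary are dense [6]. Here we need a rational matrix version with a sharp constant and a bound on the degree. The construction uses the familiar device of following a family of analytic discs with a rotating inner function, as in [7], together with the approximation results of Newman [2] and Pekarskii [5].

Section II gives the model and preliminary results. Section III states the main results and proves the upper bound. The examples in Section IV prove the lower bounds, and Section V concludes.

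## II. BACKGROUND AND PRELIMINARY RESULTS

### A. Quantum Linear Systems

Following [8], [10], [11], we consider
$$
dx=Ax\,dt+B_u\,du+B_v\,dv,\qquad dy=Cx\,dt+dv. \tag{1}
$$
The vectors $x,u,y$ have even dimensions $n,n_u,n_y$, and $v$ is the direct feedthrough vacuum noise. The system consists of $n/2$ oscillators. All commutation matrices have the form
$$
\Theta=\operatorname{diag}(J,\dots,J),\qquad J=\begin{bmatrix}0&1\\-1&0\end{bmatrix},
$$
with the size determined by the context.

Transfer function matrices are rational and proper. They have real coefficients unless stated otherwise. *Stable* means that all poles have negative real part, and $\deg$ denotes McMillan degree. We write $G^\sim(s)=G(-s)^T$ and $G^\#(s)=\overline{G(\bar s)}$. *The axis* means the imaginary axis together with $\infty$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Singular values of an $m\times m$ matrix are listed in **increasing** order, $\sigma_1\le\dots\le\sigma_m$, and we set $\sigma_{m+1}=\infty$.

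### B. Physical Realizability

By [8], the system (1) is physically realizable exactly when
$$
A\Theta+\Theta A^T+B_u\Theta B_u^T+B_v\Theta B_v^T=0,\qquad B_v=\Theta C^T\Theta .
$$

**Definition 1** ([11]). A strictly proper transfer function matrix $K$ is *physically realizable with only direct feedthrough quantum noise* if some minimal realization $(A,B_u,C)$ of $K$ and some $B_v$ make (1) physically realizable. We write $\mathcal R$ for the set of stable $K$ with this property.

**Theorem 1** ([10], [11, Theorem 2]). *Let $K=C(sI-A)^{-1}B_u$ be a stable minimal realization of even order. Then $K\in\mathcal R$ if and only if*
$$
A^TX+XA-XB_u\Theta B_u^TX+C^T\Theta C=0 \tag{2}
$$
*has a real, nonsingular, skew-symmetric solution.*

If $X$ is such a solution, then $-X^{-1}$ solves (2) for the triple $(A^T,C^T,B_u^T)$. Hence $\mathcal R$ is closed under transposition. Define
$$
\Phi_K=\Theta-K^\sim\Theta K .
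$$
The frequency response condition of [11] is $\det\Phi_K(i\omega)>0$ for all $\omega$. Our lower bounds use the following weaker property.

**Lemma 1.** *If $K\in\mathcal R$, then for every $\omega$ the Hermitian matrix $i\Phi_K(i\omega)$ has at most $n_u/2$ negative eigenvalues.*

*Proof.* As in [11], put $N=I+\Theta B_u^TX(sI-A)^{-1}B_u$. Expanding and using (2) gives $\Phi_K=N^\sim\Theta N$. On the axis, $i\Phi_K=N^\dagger(i\Theta)N$, and $i\Theta$ has $n_u/2$ negative eigenvalues. ∎

We also need to pass from the frequency response condition to an element of $\mathcal R$.

**Lemma 2.** *Let $K_0$ be square, stable and strictly proper, with $\Phi_{K_0}$ nonsingular on the axis. Then $K_0$ is an $H^\infty$ limit of elements of $\mathcal R$ of degree at most $\deg K_0+2$.*

*Proof.* For a triple $(A,B_u,C)$ of even order $n$, put
$$
H=\begin{bmatrix}A&-B_u\Theta B_u^T\\-C^T\Theta C&-A^T\end{bmatrix}.
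$$
This matrix is skew-adjoint for the symmetric bilinear form with matrix $\left[\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right]$. Call a subspace *admissible* if it is $n$-dimensional, isotropic and $H$-invariant. Real nonsingular skew-symmetric solutions of (2) correspond, through their graphs, to real admissible subspaces that meet both $\mathbb C^n\oplus0$ and $0\oplus\mathbb C^n$ trivially.

We first show that, outside a proper algebraic set of complex triples, every admissible subspace meets each of these two coordinate subspaces in dimension at most one. The exceptional set for each coordinate subspace is algebraic, because the Grassmannian is projective.

To see that the set for $0\oplus\mathbb C^n$ is proper, take $C=0$ and $A=\operatorname{diag}(1,\dots,n)$, and let the $j$th row of $B_u$ be $(j,1,0,\dots,0)$. Then $H$ has distinct eigenvalues, with eigenvectors $(e_j,0)$ and $(Ye_j,e_j)$, where $Y_{jk}=(j-k)/(j+k)$. An admissible subspace contains exactly one vector from each pair. Its intersection with $0\oplus\mathbb C^n$ is therefore isomorphic to the kernel of a principal submatrix of $Y$. By Schur's identity [1], the principal submatrix on an index set $S$ of even size has Pfaffian
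$$
\prod_{j<k,\ j,k\in S}\frac{j-k}{j+k}\ne0 .
$$
Thus every principal submatrix has nullity at most one. The substitution $(A,B_u,C)\mapsto(-A^T,C^T,B_u^T)$ handles the other coordinate subspace.

Now take a minimal realization of $K_0$. The identity
$$
\det(sI-H)=\det(sI-A)\det(sI+A^T)\det\Phi_{K_0}(s),
$$
valid for any order, shows that $H$ has no imaginary eigenvalues. Append one or two decoupled stable states so that the order is even and $H$ has a pair of simple real eigenvalues $\pm\mu$. These spectral properties and the stability of $A$ survive small real perturbations. Choose an arbitrarily small real perturbation that makes the triple minimal and nonexceptional.

The stable subspace of $H$ is real and admissible. So is the subspace obtained from it by exchanging the eigenvectors of the simple real pair. Maximal isotropic subspaces form two families, and two of them belong to the same family exactly when the dimension of their intersection has the parity of $n$ [3, Ch. 6]. Our two subspaces therefore lie in different families, while the two coordinate subspaces lie in the same family. Hence one of our subspaces meets both coordinate subspaces in even dimension, which must be zero. Theorem 1 now applies. ∎

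### C. Rational Approximation

Let $\mathcal A$ consist of the functions $h=h^\#$ that are analytic in the open right half-plane and continuous on its closure, including $\infty$. Let $\operatorname{Var}(h)$ be the total variation of $h$ along the axis.

**Theorem 2** (Pekarskii [5]). *There is an absolute constant $c$ with the following property. If $h\in\mathcal A$ has finite variation and $\eta>0$, then there is a real stable rational function $q$ with*
$$
\|h-q\|_\infty\le\eta,\qquad \deg q\le c\,(1+\operatorname{Var}(h)/\eta).
$$

In its usual form, this theorem bounds the error of degree-$d$ uniform rational approximation in the disc by $c\|h'\|_{H^1}/d$. The form above follows from a Cayley transform, the F. and M. Riesz theorem, and the replacement of $q$ by $(q+q^\#)/2$.

## III. MAIN RESULTS

### A. An Upper Bound

**Definition 2.** The *amplifying part* of a square matrix with singular value decomposition $M=U\operatorname{diag}(\sigma_j)V^\dagger$ is
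$$
\mathcal E(M)=U\operatorname{diag}\big(\max(\sigma_j-1,0)\big)V^\dagger .
$$

The matrix $M-\mathcal E(M)$ is the point of the convex set $\{\|\cdot\|\le1\}$ nearest to $M$ in Frobenius norm. Consequently,
$$
\|M-\mathcal E(M)\|\le1,\qquad \|\mathcal E(M)-\mathcal E(M')\|_F\le\|M-M'\|_F. \tag{3}
$$
We apply $\mathcal E$ to transfer function matrices pointwise on the axis.

**Theorem 3.** *Let $m\ge2$ be even and let $\varepsilon>0$. There is a constant $c(m,\varepsilon)$ with the following property. For every stable, strictly proper, $m\times m$ transfer function matrix $G$ with $\deg G\le n$, where $n\ge2$, there is $K\in\mathcal R$ such that*
$$
\|\mathcal E(K)-\mathcal E(G)\|_\infty\le\varepsilon,\qquad \deg K\le c(m,\varepsilon)\,n(\log n)^{m^2+m}.
$$
*In particular, $\|K-G\|_\infty\le2+\varepsilon$.*

*Proof.* At any point of the axis,
$$
\sigma_1(K)>1\ \Longrightarrow\ \sigma_1(K^\dagger\Theta K)>\|\Theta\|\ \Longrightarrow\ \det\Phi_K\ne0. \tag{4}
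$$
We therefore raise all singular values of $G$ above 1 by a stable perturbation. We then restore strict properness and apply Lemma 2.

Throughout, $\nu\ge2$ denotes a bound on degrees. The symbol $\lesssim$ hides constants that depend on $m$ and the stated numerical tolerances, but not on $\nu$ or on the rational functions involved. The first claim constructs an analytic switch whose phase is controlled while it turns on or off.

**Claim 1.** *Let $0<\eta<1$ and $0\le\tau\le2$. Let $f$ and $b$ be real scalar rational functions of degree at most $\nu$ without poles on the axis, and suppose $f$ takes values in $[-3,3]$ there. Then there is $h\in\mathcal A$ with $\|h\|_\infty\le1$ and $\operatorname{Var}(h)\lesssim\nu\log\nu$ such that, at each point of the axis, at least one of the following holds:*

- *(on) $|h|\ge1-\eta$ and $f\le\tau+\eta$;*
- *(off) $|h|\le\eta$ and $f\ge\tau$;*
- *(edge) $\operatorname{Re}(bh)\ge0$ and $\tau\le f\le\tau+\eta$.*

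If $f$ is constant, take $h=0$ or $h=1$. Otherwise, put $\beta=1+\log(1/\eta)$ and $\lambda=c_0/(\beta\nu)$, where $c_0$ is a small absolute constant.

*Choice of threshold.* The real rational function $\tilde f(\omega)=f(i\omega)$ is even, so $0$ and $\infty$ are critical points. It has fewer than $2\nu$ critical values. With $\varrho=\eta/(16\nu)$, we can therefore choose $t\in[\tau+\eta/4,\tau+3\eta/4]$ such that the complex disc $|y-t|<\varrho$ contains no critical value.

The inverse branches of $\tilde f$ on this disc are univalent and have disjoint images, none containing $0$ or $\infty$. Let $\varphi_k$ be the branches whose images meet the real line. There are at most $\nu$ of them. Each such image is invariant under conjugation, so $\varphi_k$ is real at real points. Put
$$
\omega_k=\varphi_k(t),\qquad r_k=\varrho|\varphi_k'(t)|/4,\qquad \ell_k=\lambda r_k,\qquad \gamma=\lambda\varrho/16 .
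$$
By Koebe's one-quarter theorem [4, Ch. 2], each interval $I_k=(\omega_k-r_k,\omega_k+r_k)$ lies in the image of $\varphi_k$. These intervals are thus disjoint and occur in mirror pairs, and $\tau\le\tilde f\le\tau+\eta$ on them. The growth theorem [4, Ch. 2] gives $|\varphi_k(t+\varrho\xi)-\omega_k|\le16r_k|\xi|$ for $|\xi|\le1/2$. Hence
$$
\{\omega\in\mathbb R:|\tilde f(\omega)-t|\le\gamma\}\subset\bigcup_k[\omega_k-\ell_k,\omega_k+\ell_k]. \tag{5}
$$

*A switch without phase control.* Following Newman [2], let
$$
P(y)=\prod_{j=0}^{\lceil\log_2(6/\gamma)\rceil}\frac{2^j\gamma-y}{2^j\gamma+y}.
$$
Then $|P|\le1/3$ on $[\gamma,6]$, and $P(-y)=1/P(y)$. Let $l$ be the least integer with $3^{-l}\le\eta$. Scalar spectral factorization gives a real stable $h_0$, of degree $\lesssim\nu\log\nu$, with
$$
|h_0|^2=\frac{P(f-t)^{2l}}{1+P(f-t)^{2l}}
$$
on the axis. Outside the intervals in (5), $h_0$ satisfies (on) or (off). The real and imaginary parts of $h_0(i\omega)$ are rational functions bounded by 1, of degree at most $2\deg h_0$. Thus $\operatorname{Var}(h_0)\lesssim\nu\log\nu$.

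*Phase control.* The real and imaginary parts of $(bh_0)(i\omega)$ change sign $\lesssim\nu\log\nu$ times. For each $\omega_k>0$, we can therefore find intervals
$$
[a_k^--W_k,a_k^-+W_k]\subset[\omega_k-2\ell_k,\omega_k-\ell_k],
$$
$$
[a_k^+-W_k,a_k^++W_k]\subset[\omega_k+\ell_k,\omega_k+2\ell_k],
$$
with $\ell_k/W_k\lesssim\nu\log\nu$, on each of which $bh_0$ stays in one closed quadrant. Let $\theta_k^\pm$ be the arguments of the bisectors of these quadrants.

For real $a$ and $w>0$, define on the right half-plane
$$
e_{a,w}(s)=\log w+\operatorname{arsinh}\frac{s-ia}{w}.
$$
This function extends continuously to $s=i\omega$. On $|\omega-a|\le w$, its real part equals $\log w$ and its imaginary part increases from $-\pi/2$ to $\pi/2$. Its imaginary part is constant on either side of that interval. Moreover,
$$
e_{a,w}(s)=\log\big(2(s-ia)\big)+O\big(w^2/|s-ia|^2\big)\qquad(|s-ia|\ge2w). \tag{6}
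$$
For widths $w_k^\pm\in[e^{-2\pi}\lambda W_k,\lambda W_k]$, set
$$
\psi_k=\exp\!\big(i\beta(e_{a_k^-,w_k^-}-e_{a_k^+,w_k^+})\big).
$$
Call the two intervals $|\omega-a_k^\pm|\le w_k^\pm$ its *edges*. On the axis, $|\psi_k|$ equals $e^{-\pi\beta}\le\eta$ between the edges, is at most 1 on them, and equals 1 elsewhere. Also $\psi_k(\infty)=1$.

By (6), $\arg\psi_k=O(\beta\lambda)$ outside $I_k$. On the edge centred at $a_k^\pm$,
$$
\arg\psi_k=\mp\beta\log\frac{w_k^\pm}{2(a_k^+-a_k^-)}+O(\beta\lambda). \tag{7}
$$
The constants in these estimates are absolute. Since $\beta\ge1$, we can choose $w_k^\pm$ in the permitted range so that the main term of (7) equals $-\theta_k^\pm$ modulo $2\pi$. Define
$$
h=h_0\prod_{\omega_k>0}\psi_k\psi_k^\#\in\mathcal A .
$$
On any edge, the phase errors add up to $O(\nu\beta\lambda)$, which is at most $\pi/4$ if $c_0$ is small. Thus (edge) holds there, and by symmetry on the mirror edges. Between the two edges of a pair, (off) holds. At all remaining points, $|h|=|h_0|$, and (5) gives (on) or (off).

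It remains to bound the variation. The variation of $\log|\psi_k|$ is $2\pi\beta$. On $|\omega-\omega_k|\le4\ell_k$, the variation of $\arg\psi_k$ is at most
$$
2\beta\sum_\pm\operatorname{arcosh}(6\ell_k/w_k^\pm)\lesssim\log\nu.
$$
Outside this interval its derivative is $O(\beta\ell_k/(\omega-\omega_k)^2)$, which contributes $O(\beta)$. All factors of $h$ have modulus at most 1, so $\operatorname{Var}(h)$ is at most the sum of their variations. This proves Claim 1.

**Claim 2.** *Let $0<\kappa<1$, and let $G$ be a stable $m\times m$ matrix of degree at most $\nu$. There is a stable $F$ with $\deg F\lesssim\nu(\log\nu)^{m^2}$ such that, on the axis,*
$$
\|F-G\|_F\le\kappa,\qquad \sigma_1(F)\ge c_1,
$$
*where $c_1>0$ depends only on $m$ and $\kappa$.*

First consider real stable vectors $a_0,a_1$ of degree $\lesssim\nu$ that never vanish together on the axis. Apply Claim 1 with
$$
f=\frac{a_0^\sim a_0}{a_0^\sim a_0+a_1^\sim a_1},\qquad b=a_0^\sim a_1,\qquad \tau=\eta=\frac1{10}.
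$$
In case (on), $|a_0|\le|a_1|/2$, so $|a_0+ha_1|\ge0.4|a_1|$. In the other two cases, $|a_1|\le3|a_0|$ and $|a_0+ha_1|\ge0.7|a_0|$. In every case,
$$
|a_0+ha_1|\ge(|a_0|+|a_1|)/6.
$$
Approximate $h$ within $1/12$ using Theorem 2. Applying this argument to the pair $a_0,\ \kappa a_1/(2m)$ gives a real stable scalar $\delta$ with
$$
\|\delta\|_\infty\le\frac\kappa m,\qquad \deg\delta\lesssim\nu\log\nu,\qquad |a_0+\delta a_1|\ge\frac{\kappa}{24m}\big(|a_0|+|a_1|\big). \tag{8}
$$

Now regard $\det(G+Y)$ as a polynomial in the $m^2$ entries of $Y$. It is affine in each entry. Let $\mu(\omega)$ be the Euclidean norm of its coefficient vector at $s=i\omega$. We have $\mu\ge1$, since the terms of highest degree are those of $\det Y$.

Substituting a function $\delta$ for one variable changes the coefficient vector from $(a_0,a_1)$ to $a_0+\delta a_1$. Choose each substitution by (8). After $m^2$ steps we obtain a stable $\Delta$, of the required degree, with
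$$
\|\Delta\|_F\le\kappa,\qquad |\det(G+\Delta)|\ge\Big(\frac{\kappa}{24m}\Big)^{m^2}\mu .
$$
Each cofactor of $G+\Delta$ is a partial derivative of the original polynomial at $Y=\Delta$, so its modulus is $\lesssim\mu$. Hence $\|(G+\Delta)^{-1}\|\lesssim1$. Taking $F=G+\Delta$ proves Claim 2.

**Claim 3.** *Let $1\le r\le m$, $1\le t\le2$, $0<c\le1$ and $0<\kappa\le1/10$. Suppose $F$ is a stable $m\times m$ matrix of degree at most $\nu$, with $\sigma_1(F)\ge c$ and $\sigma_{r+1}(F)\ge t$ on the axis. Then there is a stable $\tilde F$ of degree $\lesssim\nu\log\nu$ such that, on the axis,*
$$
\sigma_1(\tilde F)\ge c/2,\qquad \sigma_r(\tilde F)\ge t-6\kappa,\qquad \|\mathcal E(\tilde F)-\mathcal E(F)\|\le2(t-1)+\kappa .
$$

For $0<\sigma<t$ and $|\zeta|\le1$, consider
$$
\sigma+\frac{(t^2-\sigma^2)\zeta}{t+\sigma\zeta}=t\,\frac{\sigma+t\zeta}{t+\sigma\zeta}. \tag{9}
$$
The modulus of (9) is at most $t$, with equality when $|\zeta|=1$. It is at least $\sigma$ when $\operatorname{Re}\zeta\ge0$, because
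$$
t^2|\sigma+t\zeta|^2-\sigma^2|t+\sigma\zeta|^2=2\sigma t(t^2-\sigma^2)\operatorname{Re}\zeta+(t^4-\sigma^4)|\zeta|^2 .
$$
Let $\chi:[0,\infty)\to[0,1]$ be continuous, equal to 1 on $[0,t-2\kappa]$ and equal to 0 on $[t-\kappa,\infty)$. For an invertible matrix $M=U\operatorname{diag}(\sigma_j)V^\dagger$, define
$$
\Lambda(M,\zeta)=U\operatorname{diag}\!\left(\chi(\sigma_j)\frac{(t^2-\sigma_j^2)\zeta}{t+\sigma_j\zeta}\right)V^\dagger ,
$$
where an entry is zero if $\chi(\sigma_j)=0$. In the bases $U$ and $V$, the matrices $M$ and $M+\Lambda(M,\zeta)$ are diagonal. They differ only in entries where both have modulus at most $t$. Therefore
$$
\|\mathcal E(M+\Lambda(M,\zeta))-\mathcal E(M)\|\le2(t-1)\qquad(|\zeta|\le1). \tag{10}
$$

We next replace $\Lambda$ by a rational expression. Its power series in $\zeta$ has no constant term and converges geometrically, uniformly in $M$. Each coefficient is given by a real continuous function of $\sigma$ that vanishes for large $\sigma$. By Weierstrass' theorem, such a function is a uniform limit on $[c,\infty)$ of functions
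$$
\frac{\sigma}{1+\sigma^2}\,P\Big(\frac1{1+\sigma^2}\Big),
$$
with $P$ a real polynomial. Put $\eta_0=\min(c/2,\kappa)/2$. There is thus a finite sum
$$
\Lambda_0(M,\zeta)=\sum_{l\ge1}\zeta^l\,MQP_l(Q),\qquad Q=(I+M^\dagger M)^{-1},
$$
with $\|\Lambda_0-\Lambda\|_F\le\eta_0$ whenever $\sigma_1(M)\ge c$ and $|\zeta|\le1$. Its coefficients are bounded uniformly in $M$. Choose $0<\eta\le\kappa$ so that changing $\zeta$ by at most $2\eta$, within $|\zeta|\le2$, changes $\Lambda_0$ by at most $\eta_0$ in Frobenius norm. None of these choices depends on $F$.

Now put $Q=(I+F^\sim F)^{-1}$. The matrices $FQP_l(Q)$ have degree $\lesssim\nu$ and no poles on the axis. Let $b$ be a real stable scalar function, with $|b|=1$ on the axis and degree $\lesssim\nu$, whose zeros cancel all their unstable poles.

The quantity $\min(\sigma_r(F),2)$ is a continuous symmetric function of the eigenvalues of $Q$, which lie in $[0,1]$. By the Stone–Weierstrass theorem, a fixed real polynomial in $\operatorname{tr}Q,\dots,\operatorname{tr}Q^m$ approximates it within $\kappa$. Call the resulting rational function $f$. Its degree is $\lesssim\nu$.

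Apply Claim 1 to $f$ and $b$ with $\tau=t-4\kappa$. Let $q$ approximate $h$ within $\eta$, as in Theorem 2, and define
$$
\tilde F=F+\sum_{l\ge1}(bq)^lFQP_l(Q).
$$
This matrix is real and stable, and has degree $\lesssim\nu\log\nu$.

Fix a point of the axis and let $M$ be the value of $F$ there. Choose $\zeta_0$ as follows.

- In case (on), $\sigma_r(M)\le t-2\kappa$. Take $\zeta_0=bh/|bh|$. By (9) and $\sigma_{r+1}(M)\ge t$, every singular value of $M+\Lambda(M,\zeta_0)$ is at least $t$.
- In case (off), $\sigma_r(M)\ge t-5\kappa$. Take $\zeta_0=0$, which leaves $M$ unchanged.
- In case (edge), $t-5\kappa\le\sigma_r(M)\le t-2\kappa$. Take $\zeta_0=bh$. The first $r$ diagonal entries become (9) with $\operatorname{Re}\zeta_0\ge0$, and the others are unchanged. No singular value decreases.

In every case, $M'=M+\Lambda(M,\zeta_0)$ satisfies $\sigma_1(M')\ge c$ and $\sigma_r(M')\ge t-5\kappa$. Since $|bq-\zeta_0|\le2\eta$, we also have $\|\tilde F-M'\|_F\le\min(c/2,\kappa)$. Claim 3 now follows from (3) and (10).

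We now prove the theorem. Fix a small $\kappa>0$. Constants in $O(\kappa)$ will depend only on $m$. Apply Claim 2 to $G$. Then apply Claim 3 successively for $r=m,m-1,\dots,1$, with $t=1+(6r+1)\kappa$. Each application supplies the hypotheses of the next. The result is a stable $F$ with
$$
\sigma_1(F)\ge1+\kappa,\qquad \|\mathcal E(F)-\mathcal E(G)\|=O(\kappa),\qquad \deg F\lesssim n(\log n)^{m^2+m}, \tag{11}
$$
where the first two statements hold on the whole axis.

It remains to restore strict properness. Since $G(\infty)=0$, (11) gives $F(\infty)=U_0+O(\kappa)$ with $U_0$ real orthogonal. Let $D=\operatorname{diag}(1,-1,\dots,1,-1)$, so that $D\Theta D=-\Theta$. Write $U_0^TD$ as a product of at most $m$ reflections $I-2v_jv_j^T$, and set
$$
F_1=FW,\qquad W(s)=\prod_j\Big(I-\frac{2s}{s+\Omega}v_jv_j^T\Big).
$$
The matrix $W$ is unitary on the axis, so $\mathcal E(F_1)=\mathcal E(F)W$. As $\Omega\to\infty$, $W\to I$ uniformly on the bounded set of frequencies where $\mathcal E(G)\ne0$. For large $\Omega$, therefore, $F_1$ satisfies (11) and $F_1(\infty)=D+O(\kappa)$.

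Choose $\omega_1$ so that $\mathcal E(G)=0$ and $F_1=D+O(\kappa)$ for $|\omega|\ge\omega_1$. Put
$$
K_0(s)=\frac{F_1(s)}{1+s/\Omega'} .
$$
For $|\omega|\ge\omega_1$ we have $\mathcal E(K_0)=O(\kappa)$ and
$$
\Phi_{K_0}(i\omega)=\big(1+|1+i\omega/\Omega'|^{-2}\big)\Theta+O(\kappa),
$$
which is nonsingular for small $\kappa$. For $|\omega|\le\omega_1$, $K_0\to F_1$ uniformly as $\Omega'\to\infty$, so (4) applies when $\Omega'$ is large.

Thus $K_0$ satisfies the hypotheses of Lemma 2, and $\|\mathcal E(K_0)-\mathcal E(G)\|_\infty=O(\kappa)$. Lemma 2 and (3) give $K\in\mathcal R$ with the same estimate and $\deg K\le\deg F+2m+2$. Taking $\kappa$ small in terms of $m$ and $\varepsilon$ proves the first assertion. The bound $\|K-G\|_\infty\le2+\varepsilon$ follows from (3). ∎

### B. Lower Bounds

In the next theorem, $K$ always has the same size as $G$.

**Theorem 4.** *Let $m\ge2$ be even.*

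*(a) For every $c<2$, there is a stable, strictly proper, $m\times m$ matrix $G$ of degree $2m$ such that $\|K-G\|_\infty>c$ for all $K\in\mathcal R$.*

*(b) Let $n$ be a multiple of $m$ and let $k\ge0$ be an integer such that*
$$
R:=\frac1\pi\Big(\frac{2n}{m(k+1)}-5\Big)>0 .
$$
*There is a stable, strictly proper, $m\times m$ matrix $G$ of degree $n$ such that $\|K-G\|_\infty>R$ for all $K\in\mathcal R$ with $\deg K\le n+2k$.*

*(c) If $n_u\ne n_y$ are positive and even, there is a stable, strictly proper, $n_y\times n_u$ matrix $G$ such that $\|K-LG\|_\infty>L/4$ for all $L\ge2$ and all $K\in\mathcal R$.*

The three parts are proved in Section IV.

**Corollary 1.** *For positive even $n_u$ and $n_y$, with $G$ ranging over all stable, strictly proper, $n_y\times n_u$ transfer function matrices,*
$$
\sup_G\ \inf_{K\in\mathcal R}\|K-G\|_\infty=\begin{cases}2,&n_u=n_y,\\ \infty,&n_u\ne n_y.\end{cases}
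$$

**Remark 1.** By part (b), guaranteeing an error of at most $c$ requires more than $2n/(m(\pi c+5))-1$ additional oscillators when $m$ divides $n$. For fixed $m$ and $\varepsilon$, the number added in Theorem 3 is therefore optimal up to a power of $\log n$. If no oscillators are added, the worst-case error grows at least linearly in $n$.

**Remark 2.** The proofs of (a) and (b) use realizability only through the conclusion of Lemma 1. By continuity from $\omega=\infty$, that conclusion also holds for every stable, strictly proper $K$ satisfying the frequency response condition of [11]. Both bounds would therefore remain valid if realizability were extended so as to make that condition sufficient, as proposed in [11].

**Remark 3.** At a single frequency, raising all singular values to at least $1+\varepsilon$ costs at most $1+\varepsilon$. For the resulting matrix $M$, the matrix $i(\theta\Theta-M^\dagger\Theta M)$ is nonsingular for $0\le\theta\le1$. It thus has equally many eigenvalues of each sign at $\theta=1$. A test of individual frequencies can therefore certify a distance of at most 1.

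## IV. EXAMPLES

Let $m=2p$. Let $T$ be the unitary matrix that sends $(u_1,\dots,u_m)$ to the $p$ coordinates $(u_{2j-1}+iu_{2j})/\sqrt2$, followed by the $p$ coordinates $(u_{2j-1}-iu_{2j})/\sqrt2$. Then
$$
T(i\Theta)T^\dagger=Z:=\begin{bmatrix}I&0\\0&-I\end{bmatrix},\qquad \bar T=ET,\qquad E:=\begin{bmatrix}0&I\\I&0\end{bmatrix}.
$$
Write $\hat G=TGT^\dagger$ and partition matrices into $p\times p$ blocks. For any complex rational $V$, the formula
$$
\hat G=V+EV^\#E \tag{12}
$$
defines a real $G$. If $K\in\mathcal R$, Lemma 1 says that $Z-\hat K^\dagger Z\hat K$ has at most $p$ negative eigenvalues on the axis.

Put $\alpha(z)=(z-1)/(z+1)$. For an integer $d\ge2$, a complex number $\gamma$ and a large parameter $L$, define
$$
F_{d,\gamma}(z)=\frac1{z+1}\begin{bmatrix}L^2\alpha(z)^{d-1}I&LI\\-\gamma LI&0\end{bmatrix},
$$
$$
a_d(z)=\frac{(z-1)^{d-1}}{(z+1)^d},\qquad g_{d,\gamma}(z)=\gamma\,\frac{(z+1)^{d-2}}{(z-1)^{d-1}} .
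$$
Up to a permutation, $F_{d,\gamma}$ is a direct sum of $p$ copies of a $2\times2$ matrix whose minors have least common denominator $(z+1)^d$. It is therefore stable, strictly proper and of degree $pd$. Its Schur complement $g_{d,\gamma}I$ is unstable, and the first two examples rest on this.

**Lemma 3.** *Fix $z\ne\pm1$. Let $M=F_{d,\gamma}(z)+\Delta$, where $\Delta$ stays bounded along a sequence $L\to\infty$. Put $S=M_{22}-M_{21}M_{11}^{-1}M_{12}$. Then*
$$
L^{-2}M_{11}\to a_d(z)I,\qquad S=g_{d,\gamma}(z)I+\Delta_{22}+o(1).
$$
*If $Z-M^\dagger ZM$ has at most $p$ negative eigenvalues along the sequence, then $\liminf\sigma_1(S)\ge1$.*

*Proof.* The displayed relations follow directly from the sizes of the blocks. In addition, $M_{11}^{-1}$, $M_{11}^{-1}M_{12}$ and $M_{21}M_{11}^{-1}$ tend to zero. For
$$
\xi=\big(M_{11}^{-1}(u-M_{12}v),\,v\big)
$$
we have $M\xi=(u,\ M_{21}M_{11}^{-1}u+Sv)$. Therefore
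$$
\xi^\dagger(Z-M^\dagger ZM)\xi=-|u|^2-|v|^2+|Sv|^2+o(1)\big(|u|^2+|v|^2\big).
$$
Suppose $\sigma_1(S)\le r<1$ along a subsequence. Let $u$ be arbitrary, and let $v$ range over the span of a right singular vector for $\sigma_1(S)$. For large $L$, the form is negative definite on this $(p+1)$-dimensional subspace, which is a contradiction. ∎

### A. Example 1: The Constant 2

We prove Theorem 4(a). Choose $0<\rho<1$ with $c<1+\rho$. Define $G_L$ by (12), with
$$
V(s)=F_{2,-2i\rho}(s-i\Omega),\qquad \Omega=L^2/(2\rho).
$$
It is stable, strictly proper and of degree $2m$. At $s=z+i\Omega$, with $z$ fixed, the term $EV^\#E$ tends to $\operatorname{diag}(0,-i\rho I)$. Also,
$$
g_{2,-2i\rho}(z)-i\rho=-i\rho/\alpha(z).
$$

Suppose that, along a sequence $L\to\infty$, there are $K_L\in\mathcal R$ with $\|K_L-G_L\|_\infty\le c$. Put
$$
\delta_L(z)=(\hat K_L-\hat G_L)_{22}(z+i\Omega),\qquad Y_L=\rho I+i\alpha\delta_L .
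$$
Then $Y_L$ is analytic in the right half-plane, where $\|Y_L-\rho I\|\le c$, and $Y_L(1)=\rho I$. The Schur complement of $\hat K_L(z+i\Omega)$ is $-i\alpha^{-1}Y_L+o(1)$. Since $|\alpha|=1$ on the axis, Lemma 3 gives
$$
\liminf_{L\to\infty}\sigma_1(Y_L(iy))\ge1\qquad(y\in\mathbb R).
$$

Choose $r$ with $\max(\rho,c-\rho)<r<1$. For each $y$, the eigenvalues of $Y_L(iy)$ eventually lie in the compact set
$$
\mathcal S=\{w:|w|\ge r,\ |w-\rho|\le c\}.
$$
The complement of $\mathcal S$ is the union of $\{|w|<r\}$ and $\{|w-\rho|>c\}$. These sets overlap because $r+\rho>c$, so the complement is connected. It also contains $\rho$. By Runge's theorem, there is a polynomial $P$ with $P(\rho)=1$ and $|P|\le1/2$ on $\mathcal S$.

The Poisson formula at $z=1$ gives
$$
p=\operatorname{tr}P(Y_L(1))=\frac1\pi\int_{-\infty}^{\infty}\operatorname{tr}P(Y_L(iy))\,\frac{dy}{1+y^2}.
$$
The trace is bounded uniformly in $L$ and $y$, and for each $y$ its modulus is eventually at most $p/2$. Fatou's lemma gives $p\le p/2$, a contradiction. Hence $G_L$ has the required property for all large $L$. ∎

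### B. Example 2: Additional Oscillators

We prove Theorem 4(b). Write $n/m=d_0+\dots+d_k$ with integers $d_l\ge\lfloor n/(m(k+1))\rfloor$. Then
$$
2d_l-3>\pi R>0. \tag{13}
$$

First we show that, for $d=d_l$, the curve $g_{d,R}(i\mathbb R)$ passes at distance less than 1 from every $w$ with $|w|\le R$. Writing $1/\alpha(iy)=e^{i\phi}$ gives
$$
g_{d,R}(iy)=iR\sin(\phi/2)\,e^{i(d-3/2)\phi}.
$$
Choose $\phi_0$ with $R\sin(\phi_0/2)=|w|$. There is a real $\phi$ within $\pi/(d-3/2)$ of $\phi_0$ such that $i|w|e^{i(d-3/2)\phi}=w$. At the corresponding point,
$$
|g_{d,R}(iy)-w|\le\frac{\pi R}{2d-3}<1. \tag{14}
$$
By continuity, the distance is less than 1 on an interval of finite values of $y$.

Define $G_L$ by (12), with
$$
V(s)=\sum_{l=0}^kF_{d_l,R}(s-i\Omega_l),\qquad \Omega_l=(l+1)L^3 .
$$
The terms have distinct poles, so $\deg G_L=2p\sum_l d_l=n$. For fixed $z\ne-1$,
$$
\hat G_L(z+i\Omega_l)=F_{d_l,R}(z)+o(1).
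$$

Suppose that, along a sequence $L\to\infty$, there are $K_L\in\mathcal R$ with $\deg K_L\le n+2k$ and $\|K_L-G_L\|_\infty\le R$. Since $K_L$ is real, it has at most $n/2+k$ poles with positive imaginary part, counted with McMillan multiplicity. The $k+1$ discs $|s-i\Omega_l|<L^3/2$ are disjoint, and $\sum_l pd_l=n/2$. For some $l$, therefore, the $l$th disc contains at most $pd_l$ poles.

Pass to a subsequence on which $l$ is fixed. Write $d=d_l$ and use the variable $z=s-i\Omega_l$. Let $\chi_L(z)$ be the pole polynomial of $K_L$, scaled so that its coefficient vector has norm 1. Along a further subsequence, $\chi_L$ converges to a nonzero polynomial $\chi$. By Hurwitz's theorem, $\deg\chi\le pd$.

The matrices $\hat K_L-\hat G_L$ have bounded degree and have norm at most $R$ in the right half-plane. Normalize the numerator and denominator of each entry jointly, and pass to a subsequence on which their coefficients converge. The norm bound prevents a denominator from tending to the zero polynomial. The matrices therefore converge, outside a finite subset of $\mathbb C$, to a rational matrix with the same norm bound. Let $\delta$ be its $(2,2)$ block.

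Let $S_L$ be the Schur complement of the block $(\hat K_L)_{11}$ in $\hat K_L$. By Lemma 3, outside a finite set,
$$
L^{-2p}\det(\hat K_L)_{11}\to a_d^{\,p},\qquad S_L\to g_{d,R}I+\delta .
$$
Both $\det(\hat K_L)_{11}$ and the entries of $\det(\hat K_L)_{11}\,S_L$ are minors of $\hat K_L$. Multiplying them by $\chi_L$ gives polynomials of degree at most $n+2k$. It follows that
$$
\chi a_d^{\,p}\qquad\text{and}\qquad \chi a_d^{\,p}\,(g_{d,R}I+\delta)
$$
are polynomial. Since $\deg\chi\le pd$, the first statement forces $\chi$ to be a constant multiple of $(z+1)^{pd}$. The second then shows that $\delta$ has no finite pole except possibly $z=1$. But $\delta$ is bounded in the right half-plane, so it is constant.

Let $-w$ be an eigenvalue of $\delta$, so that $|w|\le R$. Lemma 3 gives
$$
|g_{d,R}(iy)-w|\ge\sigma_1\big(g_{d,R}(iy)I+\delta\big)\ge1
$$
for all but finitely many real $y$. This contradicts (14). Hence $G_L$ has the required property for all large $L$. ∎

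### C. Example 3: Non-Square Systems

We prove Theorem 4(c). Since $\mathcal R$ is closed under transposition, we may assume $n_y>n_u=2p$. The $+1$ eigenspace of the $n_y\times n_y$ matrix $i\Theta$ has dimension at least $p+1$. Choose a complex matrix $M$ that maps a $(p+1)$-dimensional subspace $\mathcal V\subset\mathbb C^{n_u}$ isometrically into this eigenspace. Write $2iM=M_0+iM_1$ with $M_0$ and $M_1$ real, and set
$$
G(s)=\frac{M_0+sM_1}{(s+1)^2}.
$$
Then $G(i)=M$. If $L\ge2$ and $\|K-LG\|_\infty\le L/4$, every unit vector $v\in\mathcal V$ satisfies
$$
v^\dagger\, i\Phi_K(i)\,v\le1-L^2\Big(1-\frac12-\frac1{16}\Big)<0 .
$$
Thus $i\Phi_K(i)$ has at least $p+1$ negative eigenvalues. By Lemma 1, $K\notin\mathcal R$. ∎

## V. CONCLUSION AND FUTURE WORK

### A. Conclusion

For stable, strictly proper, square transfer function matrices, the worst-case $H^\infty$ distance to stable physical realizability with only direct feedthrough noise is exactly 2. The amplifying part of the frequency response can be matched to any accuracy. For a fixed number of channels, a bounded error requires linearly many additional oscillators in the worst case, and a nearly linear number suffices. For non-square matrices, the error can be proportional to the gain.

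### B. Future Work

We do not know whether the logarithmic factors in Theorem 3 can be removed. Our results concern the signal path from $u$ to $y$ and give no bound on the gain from the noise $v$ to $y$. Controlling both at once would be the next step towards applications in coherent controller design.

## REFERENCES

[1] I. Schur, Über die Darstellung der symmetrischen und der alternierenden Gruppe durch gebrochene lineare Substitutionen, *Journal für die reine und angewandte Mathematik*, vol. 139, 1911, pp. 155–250.

[2] D. J. Newman, Rational approximation to $|x|$, *Michigan Mathematical Journal*, vol. 11, 1964, pp. 11–14.

[3] P. Griffiths and J. Harris, *Principles of Algebraic Geometry*, Wiley; 1978.

[4] P. L. Duren, *Univalent Functions*, Springer; 1983.

[5] A. A. Pekarskii, Tchebycheff rational approximation in the disk, on the circle, and on a closed interval, *Mathematics of the USSR-Sbornik*, vol. 61, 1988, pp. 87–102.

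[6] L. A. Laroco, Stable rank and approximation theorems in $H^\infty$, *Transactions of the American Mathematical Society*, vol. 327, 1991, pp. 815–832.

[7] F. Forstnerič and J. Globevnik, Discs in pseudoconvex domains, *Commentarii Mathematici Helvetici*, vol. 67, 1992, pp. 129–145.

[8] M. R. James, H. I. Nurdin and I. R. Petersen, $H^\infty$ control of linear quantum stochastic systems, *IEEE Transactions on Automatic Control*, vol. 53, 2008, pp. 1787–1803.

[9] A. Kh. Sichani and I. R. Petersen, A modified frequency domain condition for the physical realizability of linear quantum stochastic systems, arXiv:1609.07595, 2016.

[10] S. L. Vuglar and I. R. Petersen, Quantum noises, physical realizability and coherent quantum feedback control, *IEEE Transactions on Automatic Control*, vol. 62, 2017, pp. 998–1003.

[11] R. T. Y. Thien, S. L. Vuglar and I. R. Petersen, A J-spectral factorization condition for the physical realizability of a transfer function matrix with only direct feedthrough quantum noise, arXiv:2209.01730, 2022.
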